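# On the Long-Term Memory Needed for Near-Optimal Control of Average Cost POMDP

Claude

*Autonomous unpublished manuscript*

We study the average cost problem for partially observable Markov decision processes (POMDP) with $n$ states and arbitrary observation and control spaces. Yu and Bertsekas showed that if the optimal cost does not depend on the initial distribution, then a near-optimal controller may periodically erase its entire memory. We determine how much must be kept when this hypothesis is dropped. If the optimal cost is the minimum of $P$ linear functions of the initial distribution, then $n+\log_2P$ bits suffice at every accuracy $\epsilon$. Conversely, a bound independent of $\epsilon$ exists only if the optimal cost is piecewise linear. In every POMDP, $\frac{n-1}{2}\log_2(1/\epsilon)+O_n(1)$ bits suffice. Both bounds are essentially sharp, although the total memory of a near-optimal controller has no computable bound. As part of the proof, we show that the long-run value exists and that finite-state controllers are near optimal, with no ergodicity assumption and with infinite observation and control spaces. A clock is needed only when the control set fails a compactness condition.

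*Key words:* partially observable Markov decision processes; average cost criterion; finite-state controllers; memory bounds

*MSC subject classification:* Primary: 90C40, 93E20; secondary: 52A27

## 1. Introduction.

**1.1. Average cost POMDP.** The state $S_t$ takes values in $\mathcal S=\{1,\dots,n\}$. The controls $U_t$ and observations $Y_t$ take values in arbitrary measurable spaces $\mathcal U$ and $\mathcal Y$. When control $u$ is applied at state $s$, a cost $g(s,u)\in[0,1]$ is incurred, and the next state and observation are drawn from a kernel $Q(s',dy\mid s,u)$. We assume only that $g$ and $Q$ are measurable. A policy $\pi$ selects $U_t$ measurably, and possibly at random, from the history $H_t=(U_0,Y_1,\dots,U_{t-1},Y_t)$.

Distributions $\xi\in\mathcal P(\mathcal S)$ are row vectors and functions on $\mathcal S$ are columns, so $\xi\alpha=\sum_s\xi(s)\alpha(s)$. Inequalities between vectors, and scalar functions of vectors, are understood componentwise.

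Let $G_k=\frac1k\sum_{t<k}g(S_t,U_t)$. The optimal $k$-stage, liminf, and limsup costs are
$$J_k^*(\xi)=\inf_\pi kE^\pi_\xi G_k,\qquad J^*_-(\xi)=\inf_\pi\liminf_kE^\pi_\xi G_k,\qquad J^*_+(\xi)=\inf_\pi\limsup_kE^\pi_\xi G_k.$$
We evaluate controllers by the more demanding criterion
$$J^\pi(\xi)=E^\pi_\xi\Big[\limsup_kG_k\Big],\qquad J^*(\xi)=\inf_\pi J^\pi(\xi).$$
Each $J^\pi$ is linear, so $J^*$ is concave. The definitions and Fatou's lemma give
$$\liminf_kJ_k^*/k\le J_-^*\le J_+^*\le J^*,\qquad \limsup_kJ_k^*/k\le J_+^*.\tag{1}$$

**1.2. Finite-state controllers and restarts.** A *finite-state controller* (FSC) has a finite set $\mathcal Z$ of internal states, a control $u(z)$ for each $z\in\mathcal Z$, and measurable update maps $\delta(z,\cdot):\mathcal Y\to\mathcal Z$. Thus it is deterministic, uses finitely many controls, and reads the observations through a finite quantizer. Under an FSC, $(S_t,Z_t)$ is a finite Markov chain, so $L=\lim_kG_k$ exists almost surely. We call $\gamma_z=(E_{s,z}L)_{s\in\mathcal S}$ the *gain vector* of $z$. In a *clocked* FSC, $u$ and $\delta$ may also depend on $t$.

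A *restart controller* with period $k$ is an FSC whose internal states are divided into layers $\mathcal Z_0,\dots,\mathcal Z_{k-1}$, with every update leading to the next layer modulo $k$. The elements of $\mathcal Z_0$ are its *labels*. Every $k$ stages it forgets everything except a label, so we call $\log_2|\mathcal Z_0|$ its *long-term memory*.

An FSC is *$\epsilon$-optimal for $\xi$* if its cost from some initial internal state is at most $J^*(\xi)+\epsilon$. For a restart controller, this initial state must be a label. The controller is *$\epsilon$-optimal* if it is $\epsilon$-optimal for every $\xi$.

In §2.1 we define *closed* models. These include all models with finite $\mathcal U$, and all models with compact metric $\mathcal U$ in which $g$ is continuous and $Q$ is continuous in total variation. We write:

- $N(\epsilon)$ for the least number of labels of an $\epsilon$-optimal restart controller, a clock being allowed only if the model is not closed;
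- $P(\epsilon)$ for the least number of linear functions whose minimum lies between $J^*$ and $J^*+\epsilon$.

Each label has a linear cost function, so $P(\epsilon)\le N(\epsilon)$.

**1.3. Scope of the paper.** Yu and Bertsekas [17] proved, for general observation and control spaces, that if $J_-^*$ is constant, then repeating a single $k$-stage rule is near optimal. They took this as evidence that old information becomes obsolete when the initial distribution does not matter, and they asked what holds when it does matter. We show that in every model the shape of $J^*$ bounds the amount of information that does not become obsolete.

1. All quantities in (1) are equal, and clocked FSCs are near optimal. In a closed model no clock is needed (Theorem 2.1).
2. $N(\epsilon)$ stays bounded as $\epsilon\to0$ if and only if $J^*$ is piecewise linear. If $J^*$ has $P$ pieces, then $N(\epsilon)\le2^nP$ (Theorem 2.2).
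3. In general, $N(5\epsilon^{1/4})\le2(n+1)^nP(\epsilon)$ and $N(\epsilon)\le C_n\epsilon^{-(n-1)/2}$, where $C_n$ depends on $n$ alone. If the costs are observed, $2^n$ labels suffice for any one initial distribution (Theorem 2.3).

These bounds do not follow from quantizing the belief at each restart. That loses a little each time, and without ergodicity the losses can accumulate. We instead use labels that record bounds on the future average cost holding with probability one. Such bounds can be rounded once, with no further loss.

For finite observation and control spaces, the long-run value exists by Rosenberg et al. [14]. Renault [12] allowed arbitrary control sets with finitely supported observation laws. Venel and Ziliotto [15] treated deterministic policies and the criterion $J^\pi$ with finitely many observations. The closest work is Chatterjee et al. [4], who proved that FSCs are near optimal when all spaces are finite. The size of these FSCs has no computable bound, because the value cannot be approximated algorithmically (Madani et al. [11]). The finite-memory results known to us for infinite spaces use the hypothesis of [17], or stability or contraction of the filter [6, 9, 10].

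Theorem 2.1 extends [4] to the generality of [17]. It is the partially observed counterpart of the theorems of Chitashvili [5] and Feinberg [8] on finite chains with compact and arbitrary control sets. Theorem 2.2 and the bounds in item 3 are, to our knowledge, new even when all spaces are finite.

Several ideas are borrowed. The representation in §2.1 is Blackwell's standard form of an experiment [2]. The use of invariant measures and the ergodic theorem comes from [13, 15]. From [4] we take the idea of grouping states by their limiting cost and restarting from finitely many representatives. For finite spaces, a cruder $\epsilon$-dependent bound on the number of labels appears to be implicit in that construction.

We prove the theorems in §2. In §3, examples show that the bounds are essentially sharp and that the hypotheses are needed. In §4, we list some remaining questions.

## 2. Main results.

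We first pass to a compact model. We then introduce self-sustaining sets, turn them into controllers (Proposition 2.1), and obtain them from invariant measures (Proposition 2.2). This gives Theorem 2.1. The memory bounds follow by finding small self-sustaining sets.

**2.1. The completed model.** Let $\mathcal M$ be the set of nonnegative $n\times n$ matrices whose entries sum to one. For a control $u$, put $Q_u=\sum_{s,s'}Q(s',\cdot\mid s,u)$. Let $M_u(y)\in\mathcal M$ be the matrix of densities of the measures $Q(s',\cdot\mid s,u)$ with respect to $Q_u$. Let $m_u$ be the image of $Q_u$ under $M_u$, and put $a_u=(g(\cdot,u),m_u)$.

The pairs $a=(g_a,m_a)$, where $g_a\in[0,1]^n$ and $m_a$ is a measure on $\mathcal M$ with $\int M\mathbf 1\,m_a(dM)=\mathbf 1$, form a compact metric space under weak convergence. Let $\mathcal A$ be the closure of $\{a_u\}$ in this space. The *completed model* has control space $\mathcal A$ and observation space $\mathcal M$. In it, control $a$ at state $s$ costs $g_a(s)$, and the next state and observation have law $M(s,s')m_a(dM)$.

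The original model is *closed* if $\mathcal A=\{a_u\}$. To verify the sufficient condition in §1.2, let $f$ be Lipschitz on $\mathcal M$. Its positively homogeneous extension is also Lipschitz. Moreover, $\int f\,dm_u$ is the integral of this extension applied to the matrix of densities with respect to any dominating measure. Hence continuity of $g$ and total variation continuity of $Q$ make $u\mapsto a_u$ continuous, and a compact $\mathcal U$ has a closed image.

LEMMA 2.1. *Consider an FSC of the completed model, and let $\eta>0$. The original model has a clocked FSC with the same internal states, and no new transitions between them, whose cost from each $(s,z)$ is at most $\gamma_z(s)+\eta$. If the model is closed, no clock is needed.*

PROOF. If the control at $z$ is some $a_u$, apply $u$ and update by $\delta(z,M_u(y))$. This reproduces the costs and transition probabilities, which settles the closed case.

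In general, let $a$ be the control at $z$. The Borel sets with $m_a$-null boundary form an algebra, and they approximate every Borel set in $m_a$-measure. So we may approximate the partition defined by $\delta(z,\cdot)$ by a partition into such sets, indexed by the same successors. For each such set $B$, the map $a'\mapsto\int_BM\,m_{a'}(dM)$ is continuous at $a$.

Since the $a_u$ are dense, we can choose for each $t$ and $z$ an original control and update map whose costs are within $\eta/2$ of the given ones, and whose transition law for $(S,Z)$ is within $2^{-t-2}\eta$ in total variation. The two chains can then be coupled to agree forever with probability at least $1-\eta/2$. $\square$

Lemma 2.1 preserves layers and labels. It therefore suffices to construct controllers in the completed model, where we work from now on unless stated otherwise.

We write $\xi_t$ for the posterior of $S_t$. For a continuous $f$ on $\mathcal P(\mathcal S)$, extended by positive homogeneity, put
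$$T_af(\xi)=\int f(\xi M)\,m_a(dM).$$
This is the expected value of $f$ at the next posterior. It is jointly continuous in $(\xi,a)$.

Let $\Gamma$ be the set of gain vectors of all FSCs, and let $\bar\Gamma$ be its closed convex hull. For a continuous $\phi:[0,1]\to[0,1]$, define
$$F_\phi(\xi)=\inf E_\xi\,\phi(L),$$
where the infimum is over all FSCs and initial internal states. When $\phi$ is the identity we write $F$, so that $F(\xi)=\inf_{\gamma\in\Gamma}\xi\gamma$.

LEMMA 2.2. *The function $F_\phi$ is continuous, and $F_\phi\le T_aF_\phi$ for all $a$. Hence $F_\phi(\xi)\le E^\pi_\xi F_\phi(\xi_t)$ for all $\pi$ and $t$. If $\phi$ is concave, then $F_\phi(\xi)\le\xi\phi(\beta)$ for all $\beta\in\bar\Gamma$.*

PROOF. $F_\phi$ is the infimum of a bounded set of linear functions. It is therefore Lipschitz, and for any $\eta>0$ finitely many FSCs attain it within $\eta$ at every $\xi$. Applying $a$ once and then switching to the best of these for the posterior defines an FSC. This gives $F_\phi\le T_aF_\phi+\eta$.

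If $\phi$ is concave and $\beta=\sum_jw_j\gamma_j$ is a convex combination of gain vectors, then Jensen's inequality gives $F_\phi(\xi)\le\sum_jw_j\xi\phi(\gamma_j)\le\xi\phi(\beta)$. This extends to $\bar\Gamma$ by continuity. $\square$

**2.2. Self-sustaining sets and near optimality of FSCs.** We call $\mathcal R\subset[0,1]^n$ *self-sustaining* if for every $\alpha\in\mathcal R$ there are a deterministic policy and Borel functions $\alpha_t$ of $H_t$, with values in $\mathcal R$, such that from every initial state $s$, almost surely,
$$\alpha_t(S_t)\le\alpha(s)\ \text{ for all }t,\qquad\limsup_kG_k\le\alpha(s).\tag{2}$$
Condition (2) is vacuous where $\alpha(s)=1$. A union of self-sustaining sets is self-sustaining.

The main property of these sets is that they can be *rounded*. Let $\Lambda\subset[0,1]$ be finite with $1\in\Lambda$, and let $\lceil\alpha\rceil_\Lambda$ round each entry of $\alpha$ up to $\Lambda$. Rounding up is monotone and never lowers an entry, so it preserves (2). Thus $\lceil\mathcal R\rceil_\Lambda$ is self-sustaining and has at most $|\Lambda|^n$ elements.

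A *plan* with values in a finite set $\mathcal L\subset[0,1]^n$ is a deterministic policy for some number $k$ of stages, together with a Borel choice $\ell=\ell(H_k)\in\mathcal L$. It has three associated vectors:
$$c(s)=E_s\sum_{t<k}g_{U_t}(S_t),\qquad v(s)=E_s\,\ell(S_k),\qquad b(s)=\operatorname{ess\,sup}_s\ell(S_k).$$
We call $v$ its *value*. A plan is *finite* if it is a finite tree, each node of which applies a control and splits the next observation into finitely many Borel sets.

LEMMA 2.3. *For every plan and $\eta>0$, there is a finite plan of the same length that has the same vector $b$ and changes $c$ and $v$ by at most $\eta$ in each entry.*

PROOF. We use induction on the length, the case of length zero being trivial. Let $a$ be the first control, and let $c_M,v_M,b_M$ be the vectors of the continuation after observation $M$. They are Borel in $M$, and $b_M$ takes finitely many values.

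Partition $\mathcal M$ into finitely many Borel cells on which $b_M$ is constant and $c_M,v_M$ vary by at most $\eta/2$. On each cell, use a finite $\eta/2$-approximation of the continuation at one of its points. We have
$$c=g_a+\int Mc_M\,m_a(dM),\qquad v=\int Mv_M\,m_a(dM),$$
so $c$ and $v$ change by at most $\eta$. Finally, $b(s)$ is the largest $b_M(s')$ over the pairs of a cell and a state $s'$ that have positive probability from $s$. This is unchanged. $\square$

PROPOSITION 2.1. *Let $\mathcal L$ be finite and self-sustaining, and let $v_1,\dots,v_r$ be the values of $r\ge0$ plans with values in $\mathcal L$. For every $\eta>0$, there is a restart controller with label set $\mathcal L\cup\{1,\dots,r\}$ such that $\gamma_\ell\le\ell+\eta$ for $\ell\in\mathcal L$, and $\gamma_j\le v_j+\eta$ for $j\le r$.*

PROOF. By (2) and Fatou's lemma, for all large $k$ the policy of each $\ell\in\mathcal L$ satisfies $E_sG_k\le\ell(s)+\eta/3$ for all $s$. Fix such a $k$ exceeding the lengths of the given plans. Following the policy of $\ell$ for $k$ stages and choosing $\alpha_k$ is a plan with $b\le\ell$. Extend each given plan to length $k$ by following the policy of the vector it chooses. By (2), this does not increase its value.

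Make all these plans finite by Lemma 2.3, with tolerance $\eta/3$. The controller executes the plan of its current label and takes the final choice as its next label.

Suppose the first label $\ell_0$ is in $\mathcal L$, and let $\ell_i$ be the label at time $ik$. Since $b\le\ell$ for each $\ell\in\mathcal L$, the sequence $\ell_i(S_{ik})$ is almost surely nonincreasing. Given the state and label at its start, block $i$ has expected average cost at most
$$\ell_i(S_{ik})+2\eta/3\le\ell_0(S_0)+2\eta/3.$$
Thus $\gamma_\ell\le\ell+2\eta/3$. Conditioning on the end of the first block gives $\gamma_j\le v_j+\eta$. $\square$

Rounding to finer and finer grids, we see that every member $\alpha$ of a self-sustaining set dominates a point of $\bar\Gamma$. By Lemma 2.2, for concave nondecreasing $\phi$,
$$F_\phi(\xi)\le\xi\phi(\alpha),\qquad\forall\,\xi\in\mathcal P(\mathcal S).\tag{3}$$

We now produce self-sustaining sets. A probability measure $\nu$ on $\mathcal P(\mathcal S)\times\mathcal A$ is *invariant* if $\int T_af(\xi)\,d\nu=\int f(\xi)\,d\nu$ for all continuous $f$. Weak limits of invariant measures are invariant.

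Write an invariant $\nu$ as $\mu(d\xi)\sigma(da\mid\xi)$. Choose a Borel map $h$ such that $h(\xi,W)$ has law $\sigma(\cdot\mid\xi)$ when $W$ is uniform on $[0,1]$. With independent uniform $W_t$, apply the controls $h(\xi_t,W_t)$. After observation $M$, let $\xi_{t+1}$ be the normalization of $\xi_tM$, or $\xi_t$ if $\xi_tM=0$. Then $(\xi_t,S_t)$ is a Markov chain.

If $S_0$ has conditional law $\xi_0$, then $\xi_t$ is the posterior of $S_t$ and is itself a Markov chain, whose kernel $K$ satisfies $\mu K=\mu$. If in addition $\xi_0$ has law $\mu$, then $(\xi_t,S_t,W_t)$ is stationary. We call it the *stationary process* of $\nu$.

PROPOSITION 2.2. *For invariant $\nu$, there is a Borel map $\xi\mapsto\alpha_\xi\in[0,1]^n$, with $\alpha_\xi(s)=1$ whenever $\xi(s)=0$, such that:*

(a) *in the stationary process, $G_k\to\alpha_{\xi_0}(S_0)$ almost surely;*

(b) *every Borel set of $\mu$-measure one contains a Borel set $B$ of measure one for which $\{\alpha_\xi:\xi\in B\}$ is self-sustaining.*

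PROOF. For $\xi(s)>0$, let $\alpha_\xi(s)$ be the expectation of $\limsup_kG_k$ when the chain starts at $(\xi,s)$. In the stationary process, $L=\lim_kG_k$ exists by Birkhoff's theorem, and $\xi_t(S_t)>0$ almost surely.

By the Markov property, $\alpha_{\xi_t}(S_t)$ is the conditional expectation of $L$ given the process up to $(\xi_t,S_t)$. It therefore converges to $L$ in mean. By stationarity, $E|\alpha_{\xi_t}(S_t)-L|$ does not depend on $t$, so it is zero. Thus, almost surely,
$$\alpha_{\xi_t}(S_t)=\lim_kG_k\quad\text{for all }t.\tag{4}$$
This proves (a).

Let $B_0$ consist of those $\xi$ in the given set for which (4) holds almost surely from every $(\xi,s)$ with $\xi(s)>0$. Put $B=\{\xi:K^t(\xi,B_0)=1\text{ for all }t\ge0\}$. Then $\mu(B)=1$, and $K(\xi,B)=1$ for $\xi\in B$.

Fix $\xi\in B$. By Fubini's theorem, there is a realization of $(W_t)$ for which, from every $s$ with $\xi(s)>0$, almost surely (4) holds and all $\xi_t$ lie in $B$. This realization defines a deterministic policy. Take $\alpha_t=\alpha_{\xi_t}$ if $\xi_t\in B$, and $\alpha_t=\alpha_\xi$ otherwise. Then (2) holds when $\xi(s)>0$, and it is vacuous when $\xi(s)=0$. $\square$

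THEOREM 2.1. *In every POMDP with finite state space, $J_k^*/k$ converges uniformly, and its limit is $J_-^*=J_+^*=J^*=F$. For every $\epsilon>0$ there is an $\epsilon$-optimal clocked FSC. If the model is closed, no clock is needed.*

PROOF. Define continuous functions by $V_0=0$ and $V_{k+1}(\xi)=\min_{a\in\mathcal A}[\xi g_a+T_aV_k(\xi)]$. In the original model, $J_k^*\ge V_k$. Indeed, by induction, a policy that begins with $u$ has $(k+1)$-stage cost at least
$$\xi g(\cdot,u)+\int V_k(\xi M_u(y))\,Q_u(dy)\ge V_{k+1}(\xi).$$

Fix $\xi$. In the completed model, Borel minimizers in the recursion give a policy with $k$-stage cost $V_k(\xi)$. Let $\nu_k$ be the average over $t<k$ of the laws of $(\xi_t,U_t)$ under this policy. Pass to a subsequence along which $V_k(\xi)/k$ tends to its lower limit and $\nu_k$ converges weakly to some $\nu$. Since $|\int(T_af-f)\,d\nu_k|\le2\|f\|_\infty/k$, the measure $\nu$ is invariant.

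Lemma 2.2 gives $F(\xi)\le\int F\,d\nu_k$. Taking the limit and using (3) and Proposition 2.2, we obtain
$$F(\xi)\le\int F\,d\mu\le\int\xi'\alpha_{\xi'}\,\mu(d\xi')=\int\xi'g_a\,\nu(d\xi',da)=\liminf_kV_k(\xi)/k.$$
Lemma 2.1 gives $J^*\le F$, so all quantities in (1) equal $F$. The convergence is uniform because the functions $J_k^*/k$ have a common Lipschitz constant. Finally, take the disjoint union of finitely many FSCs whose gain vectors form an $\epsilon/2$-net of $\Gamma$, and apply Lemma 2.1. $\square$

**2.3. Long-term memory.** We will use the following consequence of the minimax theorem. For bounded $\mathcal V\subset\mathbb R^n$,
$$\inf_{v\in\mathcal V}\xi v\le\xi\beta\ \ \forall\xi\quad\Longrightarrow\quad\beta\text{ dominates a point of the closed convex hull of }\mathcal V.\tag{5}$$
In particular, suppose that for some $\epsilon\in[0,1]$,
$$J^*(\xi)\le\min_{i\le P}\xi\beta_i\le J^*(\xi)+\epsilon,\qquad\forall\,\xi.\tag{6}$$
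By (5), we may and do assume that every $\beta_i$ lies in $\bar\Gamma$.

For an internal state $z$ of an FSC, define $\rho_z(s)=\gamma_z(s)$ if $(s,z)$ is recurrent, and $\rho_z(s)=1$ otherwise. The gain is constant on each recurrent class. Hence the set $\mathcal R_0$ of all vectors $\rho_z$, over all FSCs, is self-sustaining. Also, $X_t=\rho_{Z_t}(S_t)$ equals $L$ from the moment the chain enters a recurrent class.

We would like the vectors $\rho_z$ to resemble the $\beta_i$, but optimality alone allows them to be mixtures of several $\beta_i$. To exclude mixtures, we give a small reward for variance of $L$. For $0<\kappa\le1/4$, put
$$\phi(x)=x-\kappa x^2.$$
On $[0,1]$ we have $1/2\le\phi'\le1$ and $x-\kappa\le\phi(x)\le x$.

LEMMA 2.4. *Assume (6), and fix $\xi$, $\kappa$, and $e>\epsilon$. There are an FSC with $E_\xi\phi(L)\le F_\phi(\xi)+e$ and probability vectors $w_z$ on $\{1,\dots,P\}$ with the following property. Given the entire process, draw $I_t$ with law $w_{Z_t}$, and put $X_t'=\beta_{I_t}(S_t)$. Then for all large $t$,*
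$$EX_t'\le J^*(\xi)+\kappa+e,\qquad E(X_t-X_t')^2\le2e/\kappa.$$

PROOF. Choose an FSC with $E\phi(L)<F_\phi(\xi)+e-\epsilon$. For all large $t$,
$$E\phi(X_t)\le F_\phi(\xi)+e-\epsilon.\tag{7}$$
Since $\rho_z\ge\gamma_z$, (6) gives $\min_i\xi'\beta_i\le\xi'\rho_z+\epsilon$ for all $\xi'$. By (5), there is a $w_z$ with $\sum_iw_z(i)\beta_i\le\rho_z+\epsilon$. Thus $\bar X_t=E[X_t'\mid S_t,Z_t]$ satisfies $\bar X_t\le X_t+\epsilon$. The first assertion follows from (7), because $x\le\phi(x)+\kappa$ and $F_\phi\le J^*$.

By Lemma 2.2,
$$F_\phi(\xi)\le EF_\phi(\xi_t)\le E\sum_iw_{Z_t}(i)\,\xi_t\phi(\beta_i)=E\phi(X_t')=E\phi(\bar X_t)-\kappa E(X_t'-\bar X_t)^2.$$
The bounds on $\phi'$ give $\phi(X_t)-\phi(\bar X_t)\ge\frac12(X_t-\bar X_t)^+-\epsilon$. Combining these two facts with (7), we get
$$\tfrac12E(X_t-\bar X_t)^++\kappa E(X_t'-\bar X_t)^2\le e.$$
Now $(X_t-\bar X_t)^2\le(X_t-\bar X_t)^++\epsilon^2$, and $X_t'-\bar X_t$ is orthogonal to functions of $(S_t,Z_t)$. Hence $E(X_t-X_t')^2\le e/\kappa+\epsilon^2\le2e/\kappa$. $\square$

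The lemma controls the vectors $\rho_z$ only on average, whereas (2) must hold almost surely. When $\epsilon=0$, a second passage to an invariant measure closes this gap.

THEOREM 2.2. *If $J^*$ is the minimum of $P$ linear functions, then $N(\epsilon)\le2^nP$ for all $\epsilon>0$. Conversely, if $N(\epsilon)\le N$ for all $\epsilon>0$, then $J^*$ is the minimum of $N$ linear functions.*

PROOF. For the converse, take convergent subsequences of the $N$ cost vectors of the labels as $\epsilon\to0$.

Now let $J^*(\xi)=\min_{i\le P}\xi\beta_i$. For nonempty $D\subset\mathcal S$, let $\beta_{i,D}$ equal $\beta_i$ on $D$ and $1$ elsewhere. Let $\mathcal L$ be the union of all self-sustaining sets consisting of such vectors. It is self-sustaining, and $|\mathcal L|\le(2^n-1)P$. We claim that for every $\xi$ and $\kappa\in(0,1/4]$, some plan with values in $\mathcal L$ satisfies
$$\xi v\le J^*(\xi)+2\kappa.\tag{8}$$

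*Step 1: Adjoining the limit cost to the state.* Let $\Lambda$ be the finite set of entries of the $\beta_i$. For $e>0$, take the FSC of Lemma 2.4, with zero error in (6). Choose $t_0$ so that the conclusions of the lemma hold for $t\ge t_0$, and $(S_{t_0},Z_{t_0})$ is recurrent with probability at least $1-e$. Let $\lambda$ be a point of $\Lambda$ nearest to $X_{t_0}$. Since $X_t'\in\Lambda$, as $e\to0$ we have
$$E|L-\lambda|\to0,\qquad\sup_{t\ge t_0}\mathbb P\big(\lambda\ne\beta_{I_t}(S_t)\big)\to0.\tag{9}$$

Consider the *extended model* with state space $\mathcal S\times\Lambda$, in which the second coordinate never changes and influences nothing. Its controls and observations are the same as before. Up to renaming each observation $M$ as $M\otimes I/|\Lambda|$, it is a completed model, so Proposition 2.2 applies to it.

For $t\ge t_0$, the pair $(S_t,\lambda)$ evolves according to this model. Let $\zeta_t$ be its posterior, whose marginal $\bar\zeta_t$ on $\mathcal S$ is $\xi_t$. Let $\nu_e$ be a limit point of the time averages of the laws of $(\zeta_t,U_t)$, and let $\nu$ be a limit point of $\nu_e$ as $e\to0$. As before, these measures are invariant.

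In the stationary process of $\nu$, whose state we again write as $(S_t,\lambda)$, the following hold:

(i) almost surely, $\zeta_0$ is carried by the graph $\{(s,\beta_i(s)):s\in\mathcal S\}$ of some $\beta_i$;

(ii) $E[g_{U_0}(S_0)\mid\lambda]=\lambda$;

(iii) $EF_\phi(\bar\zeta_0)\ge E\phi(\lambda)$;

(iv) $E\lambda\le J^*(\xi)+\kappa$.

Each concerns $\nu$-integrals of continuous functions, and so follows by taking limits. For (i), apply the second part of (9) to the function $\max_i\zeta(\operatorname{graph}\beta_i)$. For (ii), fix $l\in\Lambda$. The $\nu_e$-integral of $\sum_s\zeta(s,l)(g_a(s)-l)$ is $E[(L-\lambda)\mathbf 1_{\{\lambda=l\}}]$, which tends to zero. For (iii) and (iv), combine (9) with
$$EF_\phi(\xi_t)\ge F_\phi(\xi)\ge E\phi(L)-e,\qquad EL\le J^*(\xi)+\kappa+e.$$

*Step 2: The limit cost is exactly $\lambda$.* Let $\alpha_\zeta$ be the vectors on $\mathcal S\times\Lambda$ given by Proposition 2.2. The limit cost of the stationary process is $L'=\alpha_{\zeta_0}(S_0,\lambda)$. By stationarity and (ii), $E[L'\mid\lambda]=\lambda$. Therefore
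$$E\phi(L')=E\phi(\lambda)-\kappa E(L'-\lambda)^2.\tag{10}$$

For a vector $\alpha$ on $\mathcal S\times\Lambda$, put $\hat\alpha(s)=\min_l\alpha(s,l)$. This operation takes self-sustaining sets of the extended model to self-sustaining sets of the completed model, as we see by applying (2) at a minimizing pair $(s,l)$. By (3), for almost every $\zeta$,
$$F_\phi(\bar\zeta)\le\bar\zeta\phi(\hat\alpha_\zeta)\le\zeta\phi(\alpha_\zeta).$$
Integrating and using (iii) gives $E\phi(\lambda)\le E\phi(L')$. By (10), $L'=\lambda$ almost surely.

Thus, for almost every $\zeta$, we have $\alpha_\zeta(s,l)=l$ on the support of $\zeta$, and $\alpha_\zeta=1$ elsewhere. By (i), $\hat\alpha_\zeta=\beta_{i,D}$ for some $i$, where $D$ is the support of $\bar\zeta$. Proposition 2.2(b) now shows that $\hat\alpha_\zeta\in\mathcal L$ for almost every $\zeta$.

Put $R(\xi')=\min_{\ell\in\mathcal L}\xi'\ell$. By (iv), $\int R(\bar\zeta)\,d\nu\le E\lambda\le J^*(\xi)+\kappa$. Since $R$ is continuous, one of the FSCs in Step 1 has $ER(\xi_t)\le J^*(\xi)+2\kappa$ at some time $t$. Running it until $t$ and choosing the minimizing $\ell$ proves (8).

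*Step 3: One starting label for each piece.* The compact convex sets $C_i=\{\xi:\xi\beta_i=J^*(\xi)\}$ cover $\mathcal P(\mathcal S)$. In each nonempty $C_i$, choose a relative interior point $\xi^i$. By [17, Lemma 2.2], there is a constant $c$ such that every nonnegative concave function $f$ on $C_i$ satisfies $f\le cf(\xi^i)$.

Let $v_i$ be given by (8) at $\xi^i$. By Proposition 2.1, $\xi v_i\ge J^*(\xi)$ for all $\xi$. So $\xi(v_i-\beta_i)$ is nonnegative on $C_i$, and is therefore at most $2c\kappa$ there. Proposition 2.1 gives a $(2c\kappa+\eta)$-optimal restart controller with at most $|\mathcal L|+P\le2^nP$ labels. Since $\kappa$ and $\eta$ are arbitrary, Lemma 2.1 completes the proof. $\square$

We turn to arbitrary $J^*$. We say that the *costs are observed* if $g(s,u)$ is the conditional expectation of $c(u,Y_{t+1})$ given $S_t=s$ and $U_t=u$, for some measurable $c$ with values in $[0,1]$.

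THEOREM 2.3. *In every POMDP with $n$ states, the following hold for $0<\epsilon\le1$.*

(a) $N(5\epsilon^{1/4})\le2(n+1)^nP(\epsilon)$.

(b) $N(\epsilon)\le C_n\epsilon^{-(n-1)/2}$, *where $C_n$ depends only on $n$.*

(c) *If the costs are observed, then for each $\xi$ some restart controller with at most $2^n$ labels is $\epsilon$-optimal for $\xi$. It needs a clock only if the model is not closed.*

PROOF. (a) We may assume $\epsilon^{1/4}<1/5$, since otherwise any controller will do. Take $\beta_i$ as in (6), with $P=P(\epsilon)$. Take $e$ slightly larger than $\epsilon$, and put $\kappa=e^{1/4}$. Let $\Lambda_i$ consist of $1$ and the numbers $\min\{\beta_i(s)+\kappa,1\}$. The set $\mathcal L=\bigcup_i\lceil\mathcal R_0\rceil_{\Lambda_i}$ is self-sustaining and has at most $(n+1)^nP$ elements.

Given $\xi$, apply Lemma 2.4 and fix a large $t$. By Chebyshev's inequality, $\mathbb P(X_t>X_t'+\kappa)\le2e/\kappa^3=2\kappa$. Outside this event, rounding $X_t$ up to $\Lambda_{I_t}$ gives at most $X_t'+\kappa$. The rounded value therefore has expectation at most $J^*(\xi)+4\kappa+e$. Replacing $I_t$ by the best index for each value of $Z_t$, we obtain a plan with $\xi v\le J^*(\xi)+4\kappa+e$.

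This holds for every $\xi$. By (5) and Carathéodory's theorem, for each $i$ and any $\eta>0$ there are $n+1$ plans, some convex combination of whose values is at most $\beta_i+4\kappa+e+\eta$. For each $\xi$, one of these $(n+1)P$ plans has $\xi v\le J^*(\xi)+\epsilon+4\kappa+e+\eta$. The error is strictly less than $5\epsilon^{1/4}$ when $e-\epsilon$ and $\eta$ are small. Apply Proposition 2.1 and Lemma 2.1.

(b) By Bronshtein and Ivanov [3], every compact convex subset of $[0,1]^n$ is within Hausdorff distance $\epsilon$ of a polytope with $O_n(\epsilon^{-(n-1)/2})$ vertices. Together with Carathéodory's theorem, this shows that every nonempty $\mathcal V\subset[0,1]^n$ has a subset $\mathcal V'$ of size $O_n(\epsilon^{-(n-1)/2})$ such that
$$\min_{v\in\mathcal V'}\xi v\le\inf_{v\in\mathcal V}\xi v+\epsilon,\qquad\forall\,\xi.\tag{11}$$

Apply this to $\mathcal R_0$, obtaining vectors $\rho^1,\dots,\rho^r$. Let $\Lambda_i$ consist of $1$ and the entries of $\rho^i$. Then $\mathcal L=\bigcup_i\lceil\mathcal R_0\rceil_{\Lambda_i}$ is self-sustaining, contains every $\rho^i$, and has at most $(n+1)^nr$ elements.

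Given $\xi$, choose an FSC and a time $t$ with $EX_t\le J^*(\xi)+\epsilon$. Selecting the best $\rho^i$ for $\xi_t$ gives a plan with $\xi v\le J^*(\xi)+2\epsilon$. Now apply (11) to the set of values of all plans with values in $\mathcal L$. Proposition 2.1 and Lemma 2.1 give $N(4\epsilon)=O_n(\epsilon^{-(n-1)/2})$.

(c) For each $u$, the image $m'$ of $c(u,y)Q_u(dy)$ under $M_u$ satisfies $0\le m'\le m_u$ and $g(\cdot,u)=\int M\mathbf 1\,m'(dM)$. The existence of such an $m'$ is preserved under weak limits. So for each $a\in\mathcal A$, the density $dm'/dm_a$ serves as an observed cost.

Take an FSC with $E_\xi L\le J^*(\xi)+\epsilon/4$. For each gain $l$ of a recurrent class, let $D(l,z)$ be the set of $s$ for which $(s,z)$ is recurrent with gain $l$. For each nonempty set $D$ that arises, choose a representation $D=D(l_D,z_D)$ with $l_D$ smallest. Let $\ell_D$ equal $l_D$ on $D$ and $1$ elsewhere.

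These at most $2^n-1$ vectors form a self-sustaining set. Indeed, if the FSC runs from $z_D$ and $S_0\in D$, then $L=l_D$, and $S_t$ lies in $D'=D(l_D,Z_t)$, where $l_{D'}\le l_D$.

By the strong law for martingales, the empirical mean of the observed costs tends to $L$. Run the FSC from $\xi$ until time $t$, let $\hat l$ be the class gain nearest to that mean, and choose $\ell_{D(\hat l,Z_t)}$. If this set is empty, choose any $\ell_D$. With probability tending to one, $\hat l=L$ and $S_t\in D(\hat l,Z_t)$. So for large $t$, this plan has $\xi v\le J^*(\xi)+\epsilon/2$. Apply Proposition 2.1 and Lemma 2.1. $\square$

REMARK 2.1. For a single $\xi$ there is also a fully explicit bound with unobserved costs. Let $r>1/\epsilon$ be an integer, and round $\mathcal R_0$ to $\{1/r,2/r,\dots,1\}$. Proposition 2.1 then gives a controller with at most $r^n+1$ labels that is $\epsilon$-optimal for $\xi$.

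## 3. Examples.

The first example shows that the exponent in Theorem 2.3(b) is optimal.

EXAMPLE 3.1. The state never changes, and nothing is observed. Let $\mathcal U=\mathcal P(\mathcal S)$ and $g(s,u)=\frac12\|e_s-u\|_2^2$, where $e_s$ is the point mass at $s$. Then $J^*(\xi)=\frac12(1-\|\xi\|_2^2)$.

Suppose a linear majorant of $J^*$ is within $\epsilon$ of it at both $\xi$ and $\xi'$. Evaluating at their midpoint gives $\|\xi-\xi'\|_2^2\le8\epsilon$. Comparing volumes, we get $N(\epsilon)\ge P(\epsilon)\ge c_n\epsilon^{-(n-1)/2}$ for some $c_n>0$.

Almost as many labels can be needed for one initial distribution. Let $n\ge3$, use the model above on the states $1,\dots,n-1$, and start at state $n$. From there, an observation $y$ is drawn uniformly from $\mathcal P(\{1,\dots,n-1\})$, and the next state is drawn from $y$.

The label at the first restart is a function of $y$, and it determines all later controls. If the controller is $\epsilon$-optimal for $e_n$, its conditional excess cost is at most $2\epsilon$ for at least half of the $y$. Each label can serve only a set of such $y$ of diameter at most $4\sqrt\epsilon$. So at least $c_n'\epsilon^{-(n-2)/2}$ labels are needed. $\square$

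The next example is a finite POMDP. It shows that the $n$ bits in Theorems 2.2 and 2.3(c) cannot be reduced by more than $\log_2(2n)$. It also shows that a linear $J^*$ behaves very differently from a constant one.

EXAMPLE 3.2. There are $2r$ live states and one absorbing dead state, so $n=2r+1$. The dead state always costs $1$ and is announced by the observation. The controls are as follows.

- *Test* costs $1$ and leaves the state fixed. It reports a live state correctly with probability $1/2$, and otherwise reports a uniformly random live state.
- For each set $D$ of $r$ live states there is a control $D$. If the state is outside $D$, this costs $1$ and the state dies. Otherwise it costs $0$, a uniformly random $r$-set $D'$ is observed, and the state moves to a uniform point of $D'$.

The costs are observed. One can test for a long time, guess a set containing the state, and then follow the observed sets. Hence $J^*(\xi)=\xi(\text{dead})$, which is linear.

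Suppose a restart controller has cost less than $1$ from some initial distribution. Then it has a recurrent class $C$ of live pairs in which some set control is used. Put $C_z=\{s:(s,z)\in C\}$.

From any $z$ with $C_z\ne\emptyset$, some sequence of test reports leads to the use of a set control. These reports are possible from every live state, and no death occurs in $C$. Thus $|C_z|\le r$.

On the other hand, fix an $r$-set $D'$. Start in $C$ at a set control, and let every set control produce the observation $D'$ until the next restart. The label $z$ reached then has $C_z\supset D'$. Hence there are at least $\binom{2r}{r}\ge2^{n-1}/n$ labels. $\square$

A clock can be necessary for noncompact control sets even under full observation (Dynkin and Yushkevich [7, Chapter 7]). Under partial observation, compactness and weak continuity do not remove this need.

EXAMPLE 3.3. The state is $0$, $1$, or an absorbing dead state. A control is a pair $(x,j)\in[0,1]\times\{0,1\}$. It costs $0$ if the state is $j$, and $1$ otherwise. A live state dies with probability $x$, and is otherwise replaced by a fresh fair bit $s'$, with observation $xs'$. The dead state gives observation $0$.

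The kernel is weakly continuous. Positive values $x_t$ with a small sum show that $J^*=0$ on the live states. But in a live recurrent class an FSC must use only $x=0$, so its cost is at least $1/2$. $\square$

The analysis here, like that of [17], relies on concavity. Our last example shows that the conclusion does too.

EXAMPLE 3.4. Let $\Theta$ be finite, and let $\Phi$ be continuous on $\mathcal P(\Theta)$. In a finite POMDP with a map $\theta:\mathcal S\to\Theta$, add to each stage cost the value of $\Phi$ at the posterior of $\theta(S_t)$. Use the limsup of the expected average cost. We claim that *FSCs are near optimal in all such problems if and only if $\Phi$ is concave*, whether or not clocks are allowed.

If $\Phi$ is concave, approximate it uniformly from above by a minimum of finitely many linear functions. Make the choice among them part of the control, and apply Theorem 2.1.

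If $\Phi$ is not concave, there are $p_1,p_2$ for which
$$\psi(q)=\Phi(qp_1+(1-q)p_2)-q\Phi(p_1)-(1-q)\Phi(p_2)$$
has a minimum $-\Delta<0$, attained at some $q_0\in(0,1)$. Let the state contain a fixed hidden index $i\in\{1,2\}$, equal to $1$ with probability $q_0$, and a fixed hidden $\theta$ drawn from $p_i$. It also contains two hidden bits $b_1,b_2$. Play proceeds in rounds, each starting with $b_1=b_2=1$ and having two phases.

- In the first phase, each stage shows *tick*, *idle*, or *end*, with equal probabilities. A tick sets $b_1$ to $0$ with probability $1/2$, and *end* starts the second phase.
- In the second phase, the control *erase* costs $\Delta$ and sets $b_2$ to $0$ with probability $1/2$. The control *show* reveals the value of $b_i$ and ends the round.

Let $q_t$ be the posterior probability that $i=1$. Up to a constant that is independent of the policy, the expected stage cost is that of $\psi(q_t)+\Delta$ plus the erasure cost. The function $\psi+\Delta$ is nonnegative, vanishes at $q_0$, and equals $\Delta$ at $0$ and $1$.

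After $j$ ticks and $l$ erasures, the shown bit is $1$ with probability $2^{-j}$ if $i=1$, and $2^{-l}$ if $i=2$. The policy $l=j$ keeps $q_t=q_0$ and erases in at most half of the stages. Its cost is at most $\Delta/2$.

Now take a clocked FSC with $r$ internal states. In any round, consider $r+1$ possible first phases of length $r+1$, containing $0,\dots,r$ ticks. Two of them lead to the same internal state, and hence to the same $l$. So, with conditional probability at least $3^{-r-1}$, the round has $j\le r$ and $l\ne j$.

Almost surely, either the controller eventually erases forever, or infinitely many such rounds are completed. Each of them multiplies the odds of $i=1$ by a factor that differs from $1$ by at least $2^{-r-1}$. In the second case, the convergent martingale $q_t$ must therefore tend to $0$ or $1$. In both cases the average cost is at least $\Delta$. $\square$

## 4. Concluding remarks.

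The memory of a near-optimal controller can be divided into two parts. The part used between restarts has no computable bound on its size. The part carried across restarts is bounded in terms of the number of states and the accuracy alone. It is bounded independently of the accuracy exactly when $J^*$ is piecewise linear. The link found in [17] between forgetting and dependence on the initial distribution thus extends to every POMDP with a finite state space.

Some questions remain. We do not know the best power of $\epsilon$ in Theorem 2.3(a). For a single initial distribution, our bounds place the worst-case exponent between $(n-2)/2$ and $(n-1)/2$. Finally, the proofs give no estimate of the restart period. By [11], none can be computed in general, and it would be useful to identify classes of models without ergodicity for which one can.

## References

[1] Bertsekas, D. P., S. Shreve. 1978. *Stochastic Optimal Control: The Discrete Time Case*. Academic Press, New York. (Background on the measurable selection and disintegration results used in §2.)

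[2] Blackwell, D. 1951. Comparison of experiments. *Proc. Second Berkeley Sympos. Math. Statist. Probab.* University of California Press, Berkeley, 93–102.

[3] Bronshtein, E. M., L. D. Ivanov. 1975. The approximation of convex sets by polyhedra. *Siberian Math. J.* **16** 852–853.

[4] Chatterjee, K., R. Saona, B. Ziliotto. 2022. Finite-memory strategies in POMDPs with long-run average objectives. *Math. Oper. Res.* **47**(1) 100–119.

[5] Chitashvili, R. Ya. 1975. A controlled finite Markov chain with an arbitrary set of decisions. *Theory Probab. Appl.* **20** 839–847.

[6] Demirci, Y. E., A. D. Kara, S. Yüksel. 2024. Average cost optimality of partially observed MDPs: Contraction of nonlinear filters and existence of optimal solutions and approximations. *SIAM J. Control Optim.* **62**(6) 2859–2883.

[7] Dynkin, E. B., A. A. Yushkevich. 1979. *Controlled Markov Processes*. Springer-Verlag, New York.

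[8] Feinberg, E. A. 1980. An $\epsilon$-optimal control of a finite Markov chain with an average reward criterion. *Theory Probab. Appl.* **25** 70–81.

[9] Kara, A. D., E. Bayraktar, S. Yüksel. 2024. Near optimal approximations and finite memory policies for POMDPs with continuous spaces. arXiv:2410.02895.

[10] Kara, A. D., S. Yüksel. 2022. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *J. Machine Learn. Res.* **23**(11) 1–46.

[11] Madani, O., S. Hanks, A. Condon. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* **147** 5–34.

[12] Renault, J. 2011. Uniform value in dynamic programming. *J. Eur. Math. Soc.* **13** 309–330.

[13] Renault, J., X. Venel. 2017. Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces. *Math. Oper. Res.* **42**(2) 349–376.

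[14] Rosenberg, D., E. Solan, N. Vieille. 2002. Blackwell optimality in Markov decision processes with partial observation. *Ann. Statist.* **30**(4) 1178–1193.

[15] Venel, X., B. Ziliotto. 2016. Strong uniform value in gambling houses and partially observable Markov decision processes. *SIAM J. Control Optim.* **54**(4) 1983–2008.

[16] Venel, X., B. Ziliotto. 2021. History-dependent evaluations in partially observable Markov decision process. *SIAM J. Control Optim.* **59**(2) 1730–1755. (Background on further long-run criteria for finite POMDP.)

[17] Yu, H., D. P. Bertsekas. 2008. On near optimality of the set of finite-state controllers for average cost POMDP. *Math. Oper. Res.* **33**(1) 1–11.
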